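# Rigidity of product-space reformulations of pseudomonotone split variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the two pseudomonotone operators of a split variational inequality can be replaced by one pseudomonotone operator on the product space, with the same solutions on all products of closed convex sets. This amounts to weighting the operators by arbitrary positive functions of both variables. For nonzero operators on whole Hilbert spaces, we show that this is possible only if each has a monotone rescaling on every finite set. For operators on open convex sets that are irreducible, a connectivity condition, we give a complete answer. If any weights work, then so do weights depending on one variable each, and on whole spaces this happens exactly when both operators have monotone rescalings. A smooth example shows that irreducibility cannot be dropped. Without assuming irreducibility, we prove that an operator can be combined with $I-g$ for every pseudocontraction $g$ if and only if it has a monotone rescaling. The corresponding statement for strict pseudocontractions on bounded sets is false.

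*2020 Mathematics Subject Classification.* 47H05, 47J20, 26B25.

*Key words and phrases.* Split problem, product space, pseudomonotone operator, pseudocontraction, monotonicity index.

## 1. INTRODUCTION

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. For a nonempty closed convex set $C\subset H$ and an operator $\phi$ defined on $C$, we write $\operatorname{Sol}(C,\phi)$ for the set of points $x^\dagger\in C$ satisfying the variational inequality
$$\langle\phi(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

**Definition 1.1.** Let $U\subset H$. An operator $\phi:U\to H$ is called

- *monotone* if $\langle\phi(x')-\phi(x),x'-x\rangle\ge0$ for all $x,x'\in U$;
- *pseudomonotone* if $\langle\phi(x),x'-x\rangle\ge0$ implies $\langle\phi(x'),x'-x\rangle\ge0$.

An operator $g$ is *pseudocontractive* if $B=I-g$ is monotone. It is *strictly pseudocontractive* if there is $\beta>0$ with $\langle Bx'-Bx,x'-x\rangle\ge\beta\|Bx'-Bx\|^2$ for all $x,x'$. A *rescaling* of $\phi$ is an operator $\lambda\phi$, where $\lambda:U\to(0,\infty)$ is any function.

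Rescaling preserves pseudomonotonicity and all the sets $\operatorname{Sol}(C,\phi)$. It is the equivalence of operators studied by Hadjisavvas [9].

Let $A:H_1\to H_2$ be bounded and linear. Censor, Gibali and Reich [4] introduced the split variational inequality
$$\hat x\in\operatorname{Sol}(C,\phi),\qquad A\hat x\in\operatorname{Sol}(Q,\psi).\tag{1.2}$$
One of their approaches uses the direct sum
$$\Phi(x,y)=(\phi(x),\psi(y)),\tag{1.3}$$
which satisfies
$$\operatorname{Sol}(C\times Q,\Phi)=\operatorname{Sol}(C,\phi)\times\operatorname{Sol}(Q,\psi)\quad\text{for all closed convex }C,Q.\tag{1.4}$$
Thus (1.2) asks for a solution of a single variational inequality that lies on the graph of $A$. If $\phi$ and $\psi$ are monotone, so is $\Phi$.

Yao, Shahzad, Postolache and Yao [14] proposed a Tseng-type algorithm for the problem
$$\hat x\in\operatorname{Fix}(f)\cap\operatorname{Sol}(C,\phi),\qquad A\hat x\in\operatorname{Fix}(g)\cap\operatorname{Sol}(Q,\psi),\tag{1.5}$$
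where $\phi,\psi$ are pseudomonotone on $H_1,H_2$ and $f,g$ are pseudocontractive. Their algorithm treats the four operators one after another. This suggests the following question.

*When is there a pseudomonotone operator $\Phi$, of any form, that satisfies (1.4)?*

Taking $\psi=I-g$ gives the corresponding question for a fixed point constraint. By Lemma 2.1 below, the operators satisfying (1.4) are exactly the *couplings*
$$\Phi(x,y)=\big(a(x,y)\phi(x),\ b(x,y)\psi(y)\big),\qquad a,b>0.\tag{1.6}$$
We call $\phi$ and $\psi$ *compatible* if they have a pseudomonotone coupling. A coupling is *separable* if $a$ depends only on $x$ and $b$ only on $y$.

The closest earlier results concern constant weights. Debreu and Koopmans [8] showed that in a quasiconvex sum of nonconstant functions of separate variables, at most one summand is nonconvex. See [7] for refinements and [1] for infinite dimensions. Crouzeix and Hassouni [5, 6] obtained the analogue for operators: generalized monotonicity of (1.3) is governed by the sum of the monotonicity indices of $\phi$ and $\psi$. These results can be applied to separable couplings, but not to (1.6), where the weights may depend on both variables and have no regularity.

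To state our results, call $x\to x'$ a *step* of $\phi$ if $\langle\phi(x),x'-x\rangle>0$. A nonzero operator is *irreducible* if any point where it does not vanish can be reached from any other such point by finitely many steps. For pseudomonotone operators on open convex sets, with no continuity assumptions, we prove the following.

1. Two irreducible operators are compatible if and only if they have a separable pseudomonotone coupling (Theorem 3.2).
2. Compatible nonzero operators on whole spaces have monotone rescalings on every finite set. Irreducible operators on whole spaces are compatible if and only if both have monotone rescalings (Theorem 3.3).
3. An operator is compatible with $I-g$ for all pseudocontractions $g$ if and only if it has a monotone rescaling. It suffices to test one linear $g$ on the unit disc (Theorem 3.4). For strict pseudocontractions on bounded sets, a strictly weaker condition is enough (Theorem 3.5).

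The main tool is Theorem 3.1, which converts a cycle of steps of one operator into a global rescaling of the other. The Appendix gives a Lipschitz pseudomonotone operator on $\mathbb R^2$ that is compatible with no nonzero operator on a whole space. It also shows that irreducibility cannot be omitted in 1 or in the second half of 2.

## 2. PRELIMINARIES

From now on, $U\subset H_1$ and $V\subset H_2$ are nonempty, open and convex, and $\phi:U\to H_1$ and $\psi:V\to H_2$ are pseudomonotone. Put $U_\phi=\{x\in U:\phi(x)\ne0\}$. We call $\phi$ *nonzero* if $U_\phi\neq\emptyset$.

**Lemma 2.1.** *An operator $\Phi=(\Phi_1,\Phi_2)$ on $U\times V$ satisfies (1.4) for all nonempty closed convex $C\subset U$ and $Q\subset V$ if and only if it is a coupling.*

*Proof.* A variational inequality on $C\times Q$ is equivalent to its two partial inequalities, so couplings satisfy (1.4). Conversely, take $C=[x,x+\varepsilon\xi]$ and $Q=\{y\}$ with $\varepsilon>0$ small. Then $\langle\Phi_1(x,y),\xi\rangle\ge0$ if and only if $\langle\phi(x),\xi\rangle\ge0$. As $\xi$ is arbitrary, $\Phi_1(x,y)$ is a positive multiple of $\phi(x)$. The same argument applies to $\Phi_2$. ∎

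The *values* of a step $x\to x'$ are
$$p=\langle\phi(x),x'-x\rangle>0,\qquad p'=\langle\phi(x'),x'-x\rangle.\tag{2.7}$$
By contraposition, pseudomonotonicity says exactly that $p'>0$ for every step. In particular, both ends of a step lie in $U_\phi$. Since $U$ is open, a step starts at every point of $U_\phi$.

Monotonicity on a subset of $U$ means that $p\le p'$ for all steps in that subset. Indeed, any pair violating monotonicity is a step in one of its two orders. Following the idea of [5], define the *index*
$$m(\phi)=\inf_{x\to x'}\Big(\frac1p-\frac1{p'}\Big).\tag{2.8}$$
Then $\phi$ is monotone if and only if $m(\phi)\ge0$, and $m(c\phi)=m(\phi)/c$ for constants $c>0$. Taking $x'=x+t\phi(x)$ and letting $t\to\infty$ gives
$$m(\phi)\le0\quad\text{if }U=H_1\text{ and }\phi\text{ is nonzero}.\tag{2.9}$$

A *chain* is a finite sequence $x_0\to x_1\to\dots\to x_n$ of steps. Its *gain* is the product of the ratios $p/p'$ of its steps, and the empty chain has gain $1$. A *cycle* is a nonempty chain with $x_n=x_0$. If $\lambda\phi$ is monotone, every chain has gain at most $\lambda(x_n)/\lambda(x_0)$, so every cycle has gain at most $1$.

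The following converse is a multiplicative form of Rockafellar's construction [13]. Connectivity is used in the same way in [3]; see [2, Proposition 2.1]. Monotone rescalings on finite sets also occur in demand theory [11].

**Lemma 2.2.** *Suppose that every cycle of $\phi$ has gain at most $1$. Then $\phi$ has a monotone rescaling on each finite set $E\subset U$. If $\phi$ is irreducible, it has one on $U$.*

*Proof.* For $x\in E$, let $\lambda(x)$ be the supremum of the gains of chains in $E$ ending at $x$. It is finite because deleting a cycle does not decrease the gain.

In the irreducible case, fix $x_0\in U_\phi$. For $x\in U_\phi$, take the supremum over all chains from $x_0$ to $x$. It is finite because a fixed chain from $x$ to $x_0$ closes each of them. Put $\lambda=1$ at the zeros of $\phi$.

In both cases $\lambda(x')\ge\lambda(x)p/p'$ for every step under consideration. ∎

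The next lemma is the sufficiency part of the Crouzeix–Hassouni criterion [5], in the form we need.

**Lemma 2.3.** *If $m(\phi),m(\psi)>-\infty$ and $m(\phi)+m(\psi)\ge0$, then (1.3) is pseudomonotone.*

*Proof.* Given $(x,y)$ and $(x',y')$, let $p,p'$ be the inner products in (2.7), now of either sign, and define $q,q'$ likewise for $\psi$. Suppose that $p+q>0\ge p'+q'$. By symmetry we may assume $p>0$. Then $-q'\ge p'>0$, so $y'\to y$ is a step with values $-q',-q$. Hence $p>-q>0$, and
$$m(\phi)+m(\psi)\le\Big(\frac1p-\frac1{-q}\Big)+\Big(\frac1{-q'}-\frac1{p'}\Big)<0,$$
a contradiction. ∎

**Lemma 2.4.** *Let $B:U\to H_1$ be locally Lipschitz and let $m\in\mathbb R$. Suppose that on every segment $[x,x+\xi]\subset U$ the function $k(\tau)=\langle B(x+\tau\xi),\xi\rangle$ satisfies $k'\ge mk^2$ almost everywhere. Then $B$ is pseudomonotone and $m(B)\ge m$.*

*Proof.* Let $k(0)>0$. As long as $k$ stays positive, $1/k(\tau)\le1/k(0)-m\tau$. Thus $k$ cannot reach zero on $[0,1]$, and $1/k(0)-1/k(1)\ge m$. ∎

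A $C^1$ curve $\gamma$ in $U$, defined on a compact interval, is *ascending* if $\langle\phi(\gamma),\dot\gamma\rangle>0$ everywhere.

**Lemma 2.5.** *Let $\phi$ be continuous and $\gamma$ ascending. All sufficiently fine polygons inscribed in $\gamma$ are chains. If $\phi$ is $C^1$, the logarithms of their gains converge to*
$$-\int\frac{\langle\phi'(\gamma)\dot\gamma,\dot\gamma\rangle}{\langle\phi(\gamma),\dot\gamma\rangle}\,d\tau.\tag{2.10}$$

*Proof.* On a parameter interval of length $\Delta$ we have $p=\Delta\langle\phi(\gamma),\dot\gamma\rangle+o(\Delta)$. In the $C^1$ case, also $p'-p=\Delta^2\langle\phi'(\gamma)\dot\gamma,\dot\gamma\rangle+o(\Delta^2)$. Both estimates are uniform along $\gamma$. Summing $\log(p/p')$ gives (2.10). ∎

The last lemma supplies irreducible operators. Its second part is the classical construction of Ville cycles for nonintegrable fields; see [10].

**Lemma 2.6.** *Let $\phi$ be continuous and $U_\phi$ connected. If each $x\in U_\phi$ lies on a closed ascending curve, then $\phi$ is irreducible. Such a curve exists if $\phi$ is $C^1$ and the form $\langle\phi'(x)\cdot,\cdot\rangle$ is not symmetric on $\phi(x)^\perp$.*

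*Proof.* By Lemma 2.5, $x$ lies on a cycle. By continuity, any nearby point can replace $x$ in this cycle. The classes of mutually reachable points are therefore open, and connectedness leaves only one class.

For the second part, put $L=\phi'(x)$ and choose $\xi,\eta\perp\phi(x)$ with $2c:=\langle L\xi,\eta\rangle-\langle L\eta,\xi\rangle>0$. Let $\gamma_0(\tau)=(\cos\tau-1)\xi+(\sin\tau)\eta$. The mean of $\langle L\gamma_0,\dot\gamma_0\rangle$ is $c$, so $\rho(\tau)=\int_0^\tau(c-\langle L\gamma_0,\dot\gamma_0\rangle)$ is periodic. The closed curve
$$\gamma=x+\varepsilon\gamma_0+\varepsilon^2\rho\,\phi(x)/\|\phi(x)\|^2$$
passes through $x$ and satisfies $\langle\phi(\gamma),\dot\gamma\rangle=c\varepsilon^2+o(\varepsilon^2)$ uniformly. ∎

## 3. MAIN RESULTS

We first restrict a coupling to a polygonal path in the second variable, and then use this restriction to eliminate that variable from the weights.

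Let (1.6) be pseudomonotone. Let $y_j\to y_{j+1}$ be a finite or two-sided infinite sequence of steps of $\psi$, with values $q_j,q_j'$. Choose increasing real numbers $t_j$ whose differences $\ell_j=t_{j+1}-t_j$ satisfy
$$q'_{j-1}/\ell_{j-1}=q_j/\ell_j\tag{3.11}$$
for consecutive steps. Put $D=\bigcup_j[t_j,t_{j+1}]$, and let $y:D\to V$ be affine on each $[t_j,t_{j+1}]$, with $y(t_j)=y_j$. For $t\in[t_j,t_{j+1}]$, define
$$\omega(t)=\frac{\langle\psi(y(t)),y_{j+1}-y_j\rangle}{\ell_j},\qquad\sigma(x,t)=\frac{a(x,y(t))}{b(x,y(t))\,\omega(t)}.\tag{3.12}$$
Pseudomonotonicity of $\psi$ gives $\omega>0$. By (3.11), the two definitions of $\omega$ at a corner $t_j$ agree.

**Lemma 3.7.** *For every step $x\to x'$ of $\phi$ and all $t'<t$ in $D$,*
$$\sigma(x,t)p\ge t-t'\ \Longrightarrow\ \sigma(x',t')p'\ge t-t',\tag{3.13}$$
$$\sigma(x',t')p'\le t-t'\ \Longrightarrow\ \sigma(x,t)p\le t-t'.\tag{3.14}$$

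*Proof.* For $\tau\in[0,1]$, set $x(\tau)=x+\tau(x'-x)$, $t(\tau)=t-\tau(t-t')$ and
$$k(\tau)=\sigma(x(\tau),t(\tau))\langle\phi(x(\tau)),x'-x\rangle-(t-t').$$
Divide $[0,1]$ into finitely many closed intervals, on each of which $t(\tau)$ stays in one $[t_j,t_{j+1}]$. On such an interval, $z(\tau)=(x(\tau),y(t(\tau)))$ is affine and
$$\langle\Phi(z(\tau)),\dot z\rangle=b(z(\tau))\,\omega(t(\tau))\,k(\tau).$$
Since $\Phi$ is pseudomonotone, each of the properties $k\ge0$ and $k>0$ passes from the left end of the interval to the right end. Hence each passes from $\tau=0$ to $\tau=1$. This gives (3.13) and the contrapositive of (3.14). ∎

**Lemma 3.8.** *Let $\phi$ and $\psi$ be compatible, with $\phi$ irreducible and $\psi$ nonzero. Then $\phi$ has a rescaling of index at least $-1$.*

*Proof.* Apply the construction above to a single step of $\psi$, with $D=[0,1]$. Fix a step $x_-\to x_0$ of $\phi$ with values $p_0,p_0'$. Put
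$$\delta=\min\{1,\sigma(x_-,1)p_0\},\qquad\nu(x)=\sup_{1-\delta\le t<1}\frac{1-t}{\sigma(x,t)}\in(0,\infty].$$
Using (3.13) with $t=1$, we get $\nu(x_0)\le p_0'$. We claim that every step satisfies
$$\frac{\nu(x')}{p'}\le\frac{\nu(x)}p+1.\tag{3.15}$$
Let $t'\in[1-\delta,1)$, $d=\sigma(x',t')p'$ and $t=t'+d$. If $t\ge1$, then $(1-t')/d\le1$. If $t<1$, then (3.14) gives $\sigma(x,t)p\le d$, whence
$$\frac{1-t'}d=1+\frac{1-t}d\le1+\frac{\nu(x)}p.$$
Taking the supremum over $t'$ proves (3.15).

By (3.15) and irreducibility, $\nu$ is finite on $U_\phi$. Set $\lambda=1/\nu$ there and $\lambda=1$ elsewhere. Then (3.15) says that $m(\lambda\phi)\ge-1$. ∎

The next theorem needs no irreducibility.

**Theorem 3.1.** *Let $\phi$ and $\psi$ be compatible, and suppose that $\psi$ has a cycle of gain $G$.*

(i) *If $G=1$, then $\phi$ has a monotone rescaling.*

(ii) *If $G>1$, then $\phi$ has a rescaling of index at least $1$.*

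*Proof.* Extend the cycle periodically, so that $y_{j+n}=y_j$ for $j\in\mathbb Z$. Put $\ell_0=1$ and determine the other $\ell_j$ by (3.11). Then $\ell_{j+n}=G\ell_j$. In both cases we put $\lambda=1$ at the zeros of $\phi$.

(i) Take $t_0=0$. Then $D=\mathbb R$, and $\sigma(x,\cdot)$ has period $t_n$. For $x\in U_\phi$, define
$$\lambda(x)=\sup_{t\in\mathbb R}\sigma(x,t).$$
Choose a step $x\to x'$. By (3.14) with $t'=0$, we have $\sigma(x,t)p\le t$ whenever $t\ge\sigma(x',0)p'$. Thus $\sigma(x,\cdot)$ is bounded over a full period, and $\lambda(x)<\infty$.

For any step and any $t$, apply (3.13) with $t'=t-\sigma(x,t)p$. This gives $\lambda(x')p'\ge\sigma(x,t)p$. Hence $\lambda(x')p'\ge\lambda(x)p$, and $\lambda\phi$ is monotone.

(ii) Take $t_j=\sum_{i<j}\ell_i$, which converges because $G>1$. Then $t_{j+n}=Gt_j$ and $D=(0,\infty)$. Moreover, $y(Gt)=y(t)$ and $\omega(Gt)=\omega(t)/G$, so
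$$\sigma(x,Gt)=G\sigma(x,t).\tag{3.16}$$
Let $x\to x'$ be a step. By (3.14) with $t'=1$, we have $\sigma(x,t)p\le t-1$ for all large $t$. In view of (3.16),
$$\sigma(x,t)p<t,\quad\forall t>0.\tag{3.17}$$
Therefore
$$\lambda(x)=\sup_{t>0}\frac{\sigma(x,t)}t$$
is finite and positive on $U_\phi$.

For any step and any $t>0$, put $d=\sigma(x,t)p$ and $t'=t-d$. By (3.17), $t'\in D$. Now (3.13) gives $\lambda(x')p'\ge d/t'$, that is,
$$\frac1{\lambda(x')p'}\le\frac{t}{\sigma(x,t)p}-1.$$
Taking the infimum over $t$ yields
$$\frac1{\lambda(x)p}-\frac1{\lambda(x')p'}\ge1,$$
as required. ∎

We can now characterize the compatible irreducible pairs.

**Theorem 3.2.** *Let $\phi$ and $\psi$ be irreducible. The following are equivalent.*

(i) *$\phi$ and $\psi$ are compatible.*

(ii) *They have a separable pseudomonotone coupling $(\lambda(x)\phi(x),\mu(y)\psi(y))$.*

(iii) *Either both have monotone rescalings, or one has a rescaling of positive index and the other has a rescaling of index greater than $-\infty$.*

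*Proof.* Assume (i). If neither operator has a cycle of gain greater than $1$, both have monotone rescalings by Lemma 2.2. Otherwise, say that $\psi$ has such a cycle. Theorem 3.1 gives a rescaling of $\phi$ of index at least $1$. Lemma 3.8, with the roles exchanged, gives a rescaling of $\psi$ of index at least $-1$. This proves (iii).

Assume (iii). A positive index can be made arbitrarily large by multiplying the operator by a small constant. In either case we obtain rescalings whose indices have a nonnegative sum, and Lemma 2.3 gives (ii). Clearly (ii) implies (i). ∎

On whole spaces, which is the setting of (1.5), the second alternative in (iii) disappears.

**Theorem 3.3.** *Let $V=H_2$, and let $\phi$ be compatible with a nonzero $\psi$. Then every cycle of $\phi$ has gain at most $1$. Consequently, $\phi$ has a monotone rescaling on each finite subset of $U$, and on all of $U$ if $\phi$ is irreducible.*

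*In particular, two irreducible operators on whole spaces are compatible if and only if both have monotone rescalings.*

*Proof.* If $\phi$ had a cycle of gain greater than $1$, Theorem 3.1 would give a rescaling of $\psi$ of index at least $1$. This contradicts (2.9). The consequences follow from Lemma 2.2 and the monotonicity of a direct sum of monotone operators. ∎

**Corollary 3.1.** *In problem (1.5), let $\phi$ and $\psi$ be irreducible. There are positive functions $a_1,\dots,a_4$ on $H_1\times H_1\times H_2\times H_2$ for which*
$$(x,u,y,v)\mapsto\big(a_1\phi(x),\ a_2(u-f(u)),\ a_3\psi(y),\ a_4(v-g(v))\big)$$
*is pseudomonotone if and only if $\phi$ and $\psi$ have monotone rescalings.*

*Proof.* For necessity, fix $u,v$ and apply Theorem 3.3. For sufficiency, take the direct sum of four monotone operators. ∎

We turn to the fixed point constraints. Let $J(y_1,y_2)=(-y_2,y_1)$. The linear operator $g_0=I-J$ is pseudocontractive on $\mathbb R^2$.

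**Theorem 3.4.** *For any pseudomonotone $\phi:U\to H_1$, the following are equivalent.*

(i) *$\phi$ has a monotone rescaling.*

(ii) *$\phi$ is compatible with $I-g$ for every pseudocontractive $g$ on an open convex subset of a Hilbert space.*

(iii) *$\phi$ is compatible with the restriction of $I-g_0$ to the open unit disc.*

*Proof.* Since $I-g$ is monotone, (i) implies (ii), which includes (iii). For $0<\|y\|<1$, the sequence $y\to Jy\to-y\to-Jy\to y$ is a cycle of $J=I-g_0$. Its gain is $1$ because $J$ is skew. Thus (iii) implies (i) by Theorem 3.1. ∎

Strict pseudocontractions on bounded sets behave differently.

**Theorem 3.5.** *Let $V$ be bounded and $g:V\to H_2$ strictly pseudocontractive. If $\phi$ has a rescaling of index greater than $-\infty$, then $\phi$ is compatible with $I-g$. The converse holds if $\phi$ is irreducible and $g\ne I$.*

*Proof.* Let $B=I-g$, with $\beta$ as in Definition 1.1. Then $B$ is Lipschitz and hence bounded on $V$. Choose $R>0$ with $\|y\|\le R$ on $V$, and put
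$$c=2\beta/R^2,\qquad w(y)=c\langle By,y\rangle.$$
Along a segment $y(\tau)=y+\tau\xi$, the Lipschitz curve $By(\tau)$ has a derivative $v$ almost everywhere, and $\langle v,\xi\rangle\ge\beta\|v\|^2$. With $l=\langle By(\tau),\xi\rangle$ and $k=e^wl$, we obtain
$$\begin{aligned}k'&=e^w\big(\langle v,\xi\rangle+cl^2+cl\langle v,y(\tau)\rangle\big)\\&\ge e^w\big(\beta\|v\|^2+cl^2-cR|l|\|v\|\big)\\&\ge e^w\Big(c-\frac{c^2R^2}{4\beta}\Big)l^2=\frac{\beta}{R^2}e^{-w}k^2.\end{aligned}$$
Since $w$ is bounded, Lemma 2.4 gives $m(e^wB)>0$. Multiply $e^wB$ by a small constant and apply Lemma 2.3. The converse is Lemma 3.8. ∎

**Remark 3.1.** The rescalings in Theorems 3.1–3.4 are not asserted to be continuous. Also, the obstructions concern pseudomonotonicity itself. The direct sum (1.3) always satisfies $\langle\Phi(z),z-\hat z\rangle\ge0$ for $z\in C\times Q$ and $\hat z\in\operatorname{Sol}(C\times Q,\Phi)$, so arguments using only this inequality remain available.

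## APPENDIX

The first example shows that incompatibility occurs for Lipschitz operators in the plane, where the weak continuity conditions of [14] hold automatically. It also separates Theorem 3.4 from Theorem 3.5.

**Example A.1.** Let $\varepsilon=1/100$ and $s(t)=\varepsilon t+\max\{-1,\min\{1,t\}\}$. Define
$$\phi(x_1,x_2)=\big(s(x_1)-s(x_2),\ s(x_1)+s(x_2)\big).$$
This operator is Lipschitz, vanishes only at $0$, and commutes with $J$.

(i) *$\phi$ is pseudomonotone and $m(\phi)\ge-25$.* By rotation, it suffices to consider lines $x(\tau)$ with direction $\xi$ satisfying $\xi_1>0$ and $\xi_2\ge0$. Along such a line,
$$k=\langle\phi(x),\xi\rangle=(\xi_1+\xi_2)s(x_1)-(\xi_1-\xi_2)s(x_2),$$
and almost everywhere
$$k'=\varepsilon\|\xi\|^2+(\xi_1+\xi_2)\xi_1\mathbf 1_{\{|x_1|<1\}}-(\xi_1-\xi_2)\xi_2\mathbf 1_{\{|x_2|<1\}}.$$
If $k'<0$, then $|x_2|<1\le|x_1|$ and $\varepsilon\xi_1<\xi_2<\xi_1$. In that case $|k|\ge2\xi_2$, and so
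$$k'\ge-\xi_1\xi_2\ge-\xi_2^2/\varepsilon\ge-k^2/(4\varepsilon).$$
Lemma 2.4 applies.

(ii) *$\phi$ is irreducible.* For $x_1>0$ and $x_2\ge0$, we have
$$\langle\phi(x),Jx\rangle=s(x_1)(x_1-x_2)+s(x_2)(x_1+x_2)>0.$$
This is clear when $x_1\ge x_2$, and otherwise the sum is at least $2x_1s(x_2)$. By rotation, all counterclockwise circles about $0$ are ascending. Lemma 2.6 applies.

(iii) *$\phi$ has a cycle of gain greater than $1$.* Put $u=(2,-1)$ and $v=(5,1)$. The step $u\to v$ has values $6+11\varepsilon$ and $4+24\varepsilon$. The step $v\to Ju$ has values $2-10\varepsilon$ and $2+7\varepsilon$. Together with their rotations, these steps form a cycle of gain
$$\Big(\frac{6.11\cdot1.9}{4.24\cdot2.07}\Big)^4>1.$$

By Theorem 3.3, $\phi$ is compatible with no nonzero operator on a whole Hilbert space. By Theorem 3.4, it is not compatible with $I-g_0$ on the unit disc. By Theorem 3.5, it is compatible with $I-g$ for every strict pseudocontraction $g$ on a bounded open convex set.

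The second example shows that weights depending on both variables can succeed where separable weights fail. Hence irreducibility cannot be omitted from Theorem 3.2 or from the global conclusion of Theorem 3.3. For the related classical theory of quasiconvex functions with no convex increasing transform, see [12].

**Example A.2.** We construct a smooth, nowhere vanishing pseudomonotone gradient $\phi$ on $\mathbb R^2$ such that

(i) $\phi$ is compatible with the constant operator $1$ on $\mathbb R$;

(ii) $\phi$ has no monotone rescaling;

(iii) no separable coupling of $\phi$ and $1$ is pseudomonotone.

Use the coordinates $s=x_1$ and $r=x_2+x_1^2/2$, and put $N=1+s^2$. Fix a smooth function $\chi\ge0$, not identically zero, with support in $[1,2]$. For small $\delta>0$, let
$$E(s,r)=\frac{\chi(r)\sin(Nr)}N,\qquad h=r+\delta E(s,r),\qquad\phi=\nabla h,$$
where the gradient is taken in $(x_1,x_2)$. Uniformly on the plane,
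$$E_r,E_{ss}=O(1),\quad E_s=O(N^{-1/2}),\quad E_{sr}=O(N^{1/2}),\quad E_{rr}=O(N).$$
For $\xi\in\mathbb R^2$, write $\alpha=\xi_1$, $\rho=\xi_2+s\xi_1$ and $\beta=\langle\phi,\xi\rangle=(1+\delta E_r)\rho+\delta E_s\alpha$. Then
$$\langle\phi'\xi,\xi\rangle=(1+\delta E_r+\delta E_{ss})\alpha^2+2\delta E_{sr}\alpha\rho+\delta E_{rr}\rho^2.\tag{A.18}$$
For small $\delta$, we have $|\delta E_r|\le1/4$ and $|\rho|\le2|\beta|+N^{-1/2}|\alpha|$. Thus $\phi$ never vanishes, and (A.18) equals $\alpha^2+O(\delta)(\alpha^2+N\beta^2)$. Fix $\delta$ so small that also
$$\langle\phi'\xi,\xi\rangle\ge\tfrac12\alpha^2-N\beta^2.\tag{A.19}$$

*Proof of* (i). On $\mathbb R^2\times\mathbb R$, put
$$z=s^2-te^{-3h},\qquad w=z+3h,\qquad\Phi(x,t)=(e^w\phi(x),1).$$
Let $\zeta=(\xi,\theta)\ne0$ be orthogonal to $\Phi(x,t)$. Then $\theta=-e^w\beta$ and $(\alpha,\beta)\ne(0,0)$. The derivative of $w$ in the direction $\zeta$ is $2s\alpha+(3+3te^{-3h}+e^z)\beta$. By (A.19),
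$$e^{-w}\langle\Phi'\zeta,\zeta\rangle\ge\tfrac12(\alpha+2s\beta)^2+(e^z-3z+2)\beta^2>0,$$
since $e^z-3z+2\ge5-3\log3>0$. On any line with direction $\zeta$, the function $\langle\Phi,\zeta\rangle$ therefore has a positive derivative at each of its zeros. Once positive, it stays positive. Hence $\Phi$ is pseudomonotone, and fixing $t$ shows that $\phi$ is too.

*Proof of* (ii). Consider a curve $s=X(r)$, parametrized by $r$. Along it, $\alpha=X'$, $\rho=1$ and $\beta=1+\delta E_r+\delta E_sX'$, and (A.18) becomes
$$\beta'+(1+\delta E_r)X'^2-\delta E_sX''.$$
If $\beta>0$ throughout and $\beta=1$ at both ends, then (2.10) equals
$$\int\frac{\delta E_sX''-(1+\delta E_r)X'^2}{\beta}\,dr.\tag{A.20}$$

For $r\in[1,2]$, take
$$X(r)=R-\frac cR\cos(\Omega r),\qquad\Omega=1+R^2,$$
with $c>0$ small and $R$ large. With constants independent of $c$ and $R$, we have $N=\Omega+O(c)$ and
$$X'=O(cR),\qquad X''=\frac{c\Omega^2}R\cos(\Omega r),\qquad E_s=\frac{2r\chi(r)}R\big(\cos(\Omega r)+O(c)\big)+O(R^{-3}).$$
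In particular $E_sX'=O(c)$, so $1/2\le\beta\le2$ for small $c$. Also $\beta=1$ at $r=1,2$. Hence (A.20) is at least
$$\delta cR^2\int_1^2\chi(r)\cos^2(\Omega r)\,dr-K(c^2R^2+1),$$
where $K$ is independent of $c$ and $R$. The last integral tends to $\frac12\int\chi>0$. We may therefore fix $c$ so that (A.20) is at least $c_1R^2$ for some $c_1>0$ and all large $R$.

Put $T=4/c_1$. Extend $X$ continuously and affinely to $[1-T,1]$ and $[2,2+T]$, with $X(1-T)=X(2+T)=1$. On these intervals $E=0$, $\beta=1$ and $|X'|\le R/T$. Each therefore contributes at least $-R^2/T$ to (A.20), and the total over the three pieces is at least $c_1R^2/2$.

The endpoints $P_-,P_+$ of this curve do not depend on $R$. By Lemma 2.5, there are chains from $P_-$ to $P_+$ of arbitrarily large gain. A monotone rescaling $\lambda\phi$ would bound these gains by $\lambda(P_+)/\lambda(P_-)$, so none exists.

*Proof of* (iii). Suppose that $(\lambda(x)\phi(x),\mu(t))$ is pseudomonotone. By (ii), $\lambda\phi$ has a step $x\to x'$ with values $p>p'>0$. Comparing $(x,t)$ with $(x',t')$ gives
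$$\mu(t')(t-t')\ge p'\ \Longrightarrow\ \mu(t)(t-t')\ge p.\tag{A.21}$$
Let $t_0=0$ and $t_{j+1}=t_j+p'/\mu(t_j)$. By (A.21), $\mu(t_{j+1})\ge(p/p')\mu(t_j)$, so $t_j$ increases to a finite limit $t_*$. Since $t_*>t_{j+1}$, (A.21) also gives $\mu(t_*)(t_*-t_j)\ge p$ for every $j$. Letting $j\to\infty$ yields a contradiction. ∎
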